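# The Capacity of Angle Sensitive Pixel Arrays for Basis Pursuit Imaging

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many nonnegative point sources, placed anywhere in a box, basis pursuit can recover from a planar array of angle sensitive pixels. We model pixels as points that receive Lambertian flux and respond to the grating angle, and we allow any finite number of them. Suppose the aperture is flat, the phase is zero, the angular sensitivity $b\ge2$ is an even integer, and at least $b/2+1$ orientations are used. Then positivity alone recovers exactly $(b+2)(b+4)(b+6)/48-1$ sources, and the best smoothly weighted $l_1$ penalty recovers exactly $(b+4)(b+6)(b+8)/48-1$. No separation is assumed, and recovery is stable under noise. For almost every sensitivity and phase, $K$ orientations recover at least $\lfloor K^3/96\rfloor$ sources. Finally, for finitely many pixel types with analytic angular profiles, a full plane of readings is underdetermined if and only if every profile satisfies a linear differential equation with polynomial coefficients. Pixel counts and stability constants come from compactness and are not estimated.**

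***Index Terms*—Angle sensitive pixels, basis pursuit, polyharmonic functions, super-resolution, tomography.**

## I. Introduction

### A. Basis Pursuit for Light Sources

Gill, Wang and Molnar [1] designed the in-crowd algorithm to locate light sources in three dimensions from the output of a flat, lensless sensor. A source at $v$ produces a vector of readings $A_v\in\mathbb R^M$. A *scene*, meaning a finite nonnegative measure $\nu$ on the imaged volume, produces $\mathbf A\nu=\int A_v\,d\nu(v)$. Given data $\mathbf y$, basis pursuit solves

$$\min_{\nu\ge0}\int w\,d\nu\quad\text{subject to}\quad \mathbf A\nu=\mathbf y,\tag{1}$$

and basis pursuit denoising (BPDN) solves

$$\min_{\nu\ge0}\ \tfrac12\|\mathbf y-\mathbf A\nu\|_2^2+\lambda\int w\,d\nu .\tag{2}$$

The weight $w(v)=\|A_v\|_2$ corresponds to the unit columns of [1], where $\nu$ is confined to a grid. We keep the physical constraint $\nu\ge0$, which [1] dropped for benchmarking.

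The subject of [1] is how fast (2) can be solved. We ask how much its solution can reveal. *If pixels cost nothing, how many sources can such a sensor be guaranteed to locate?*

For a basic family of designs we find the exact answer. It is finite, and it is cubic in the angular sensitivity of the pixels. Positivity first fails on a small tetrahedral stack of sources, which gives the same reading as a smooth glow at every point of the sensor plane.

### Notation

Points are $v=(x_1,x_2,z)$, with $r=|v|$. The sensor lies in the plane $z=0$, and the imaged volume $\Omega$ is a closed box in $z>0$ with nonempty interior. A scene is *$S$-sparse* if it consists of at most $S$ point masses. The action of a distribution on a function is $\langle\sigma,f\rangle$. A *form* is a homogeneous polynomial, and $\rho(\xi)=\xi_1^2+\xi_2^2+\xi_3^2$, so that $\rho(\partial)=\Delta$. The form $\rho$ is irreducible over $\mathbb C$. A function $h$ is *$K$-harmonic* if $\Delta^Kh=0$.

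### B. Organization of the Manuscript

Section II fixes the model, and Section III reviews earlier guarantees. Section IV establishes the exact capacities, using two theorems proved in Appendices A and B. Section V treats noise. Section VI considers other sensitivities, phases and apertures.

## II. Motivation and Background

### A. Imaging With ASPs

A *pixel type* consists of a horizontal unit vector $e$, its axis, and a real analytic *profile* $g$ on $(-\pi/2,\pi/2)$. A pixel of this type at site $s$ reads $k(v-s)$ from a unit source at $v$, where

$$k(v)=\frac{z}{r^3}\,g(\theta),\qquad \sin\theta=\frac{e\cdot v}{r}.\tag{3}$$

An angle sensitive pixel (ASP) [1], [2] has the profile

$$g(\theta)=\bigl(1-m\cos(b\theta+\phi)\bigr)F(\theta),\tag{4}$$

with sensitivity $b$, phase $\phi$ and aperture $F$. We fix the modulation depth $m\in(0,1)$.

Equation (3) makes two choices that [1] leaves open. The flux $z/r^3$ follows Lambert's law. The angle $\theta$ is the grating angle, measured from the plane perpendicular to $e$. All our results concern this model.

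A *design* is a finite list of types. An *array* is a finite set of pixels of these types, with sites in a fixed nonempty open patch $\Sigma$ of the sensor plane. The patch is arbitrary.

When $F=1$, $\phi=0$ and $b$ is even, the profile is a polynomial in the direction of the ray. Such a pixel is strictly band-limited in angle, so it plays the role that the ideal low-pass filter plays in super-resolution.

### B. Capacity and Stability

The *capacity* $S_+$ of a design is the supremum of those $S$ for which some array distinguishes every $S$-sparse scene from every other scene. The *weighted capacity* $S_{\rm w}$ is the supremum of those $S$ for which some array and some smooth $w>0$ make every $S$-sparse $\mu$ the unique solution of (1) with $\mathbf y=\mathbf A\mu$.

Let $\|\cdot\|_*$ be the norm dual to $C^{2S}(\Omega)$. For smooth $w\ge0$, a design is *$(S,w)$-stable* if there are an array and a constant $C$ such that

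$$\|\nu-\mu\|_*\le C\Bigl(\|\mathbf A(\nu-\mu)\|_2+\max\{0,\langle\nu-\mu,w\rangle\}\Bigr)\tag{5}$$

for all $S$-sparse $\mu$ and all scenes $\nu$. Stability with $w=0$ gives $S_+\ge S$. Stability with $w>0$ gives $S_{\rm w}\ge S$.

## III. Recovering Point Sources

Guarantees for signed sources require separation, as in Candès and Fernandez-Granda [3] and the array imaging analysis of Borcea and Kocyigit [4]. Positive sources need none. In one dimension, Fourier data with cutoff $n$ determine any $n$ of them [5], [6]. Schiebinger, Robeva and Recht [7], Eftekhari, Bendory and Tang [8], and Kurmanbek and Robeva [9] extend this principle to Chebyshev systems and their tensor products. The three-dimensional theorem of [9] uses a three-dimensional grid of samples and a factorized kernel. Neither is available here.

For low-pass Fourier data, the worst case remains linear in the cutoff even in three dimensions, because the sources may be collinear. The cubic law below holds for collinear and coplanar sources as well.

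Elvetun and Nielsen [10] study weighted $l_1$ recovery of sources from boundary data of second order elliptic equations. Their guarantee for several positive sources assumes that a dual certificate exists.

The closest mathematical work is by Kounchev and Render [11], who show that polyharmonic moments determine a measure supported on a given algebraic hypersurface. We use this idea through a decomposition due to Render [12] (Lemma 4.4). Squared polynomials are standard certificates in moment problems. What we add is the identification of the polyharmonic structure of ASP data, a uniform guarantee for finite arrays, and the matching counterexamples. We know of no earlier capacity theorem for these sensors.

## IV. Capacity of an ASP Array

### A. The Capacity Theorem

*Theorem 4.1:* Let $n\ge1$, $b=2n$ and $K=n+1$. Consider a design of ASPs with $F=1$, $\phi=0$ and sensitivities in $\{0,2,\dots,b\}$. Suppose it contains either

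- (i) sensitivity $b$ along $K$ pairwise nonparallel axes, or
- (ii) each of the sensitivities $0,2,\dots,b$, along any axes.

Then

$$S_+=\binom{n+3}{3}-1,\qquad S_{\rm w}=\binom{n+4}{3}-1.$$

Moreover, the design is $(S_+,0)$-stable and $(S_{\rm w},1+r^{2K})$-stable.

Table I lists values in the range of sensitivities quoted in [1].

**TABLE I. Exact Capacities**

| $b$ | pixel types | $S_+$ | $S_{\rm w}$ |
|---|---|---|---|
| 8 | 5 | 34 | 55 |
| 12 | 7 | 83 | 119 |
| 20 | 11 | 285 | 363 |
| 50 | 26 | 3275 | 3653 |

The proof has three parts.

- Item 1) Every pixel response is $K$-harmonic, and the readings determine the integral of every $K$-harmonic polynomial.
- Item 2) Sufficiently few sources lie on a surface $q=0$ of low degree. Positivity confines any competing scene to this surface, where the data determine it.
- Item 3) With one more source, there is a competing scene that no $K$-harmonic function detects.

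### B. What the Array Measures

Put $X=e\cdot v$ and $\varrho^2=r^2-X^2$. Comparing binomial series in $X$ gives

$$\partial_e^{2j}r^{2j-1}=((2j-1)!!)^2\varrho^{2j}r^{-2j-1}.$$

Since $\cos\theta=\varrho/r$, differentiation in $z$ yields

$$\partial_e^{2j}\partial_z r^{2j-1}=-((2j-1)!!)^2\frac{z}{r^3}\,g_j(\theta),\tag{6}$$

where $g_0=1$ and $g_j=(2j+1)\cos^{2j}\theta-2j\cos^{2j-2}\theta$.

The functions $g_0,\dots,g_n$ span the polynomials of degree at most $n$ in $\cos^2\theta$. Also $\Delta^jr^{2j-1}=(2j)!/r$. Hence *every such profile gives a response that is $K$-harmonic in $z>0$.*

Write $\cos2n\theta=\sum_{j\le n}a_j\cos^{2j}\theta$. Then $a_0=\pm1$, and Chebyshev's equation gives $(2j+1)(2j+2)a_{j+1}=4(j^2-n^2)a_j$. So no $a_j$ vanishes, and comparing coefficients shows that

$$\cos 2n\theta=\sum_{j=0}^n\frac{(2j-1)a_j}{4n^2-1}\,g_j(\theta).$$

In particular, $1-m\cos2n\theta$ has a nonzero coefficient on each of $g_0,\dots,g_n$.

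The $K$ types in (i) or (ii) therefore have kernels

$$k_i=\sum_{j=0}^n c_{ij}\,\partial_{e_i}^{2j}\partial_zr^{2j-1},\qquad V(\xi):=\det\bigl[c_{ij}(e_i\cdot\xi)^{2j}\bigr]\not\equiv0.\tag{7}$$

Indeed, in case (i), $V$ is a nonzero multiple of the Vandermonde determinant of the $(e_i\cdot\xi)^2$. In case (ii), the matrix is triangular with nonzero diagonal. The form $V$ does not involve $\xi_3$.

The next definitions and lemma apply to every design. A real distribution $\sigma$ supported in $\Omega$ is *invisible* if $\langle\sigma,k(\cdot-s)\rangle=0$ for all types and all $s\in\Sigma$. This expression is analytic in $s$, so it then vanishes on the whole plane.

The *moment forms* of a compactly supported distribution $\sigma$ are

$$\Lambda_l(\xi)=\langle\sigma,(\xi\cdot v)^l\rangle/l!.$$

They satisfy $\langle\sigma,h\rangle=\Lambda_l(\partial)h$ for forms $h$ of degree $l$. Let $\Lambda_l^{\rm o}$ be the part of $\Lambda_l$ that is odd in $\xi_3$.

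Let $\Pi$ be the set of nonzero horizontal vectors parallel to no axis of the design. Near $\Pi$, formula (3) defines an analytic function that is odd in $z$. A *relation* is a complex form $\Lambda$, odd in $\xi_3$, such that $\Lambda(\partial)k=0$ on $\Pi$ for every type.

*Lemma 4.2:* If $\sigma$ is invisible, every $\Lambda_l^{\rm o}$ is a relation. If also $\sigma\ne0$, some $\Lambda_l^{\rm o}$ is nonzero.

*Proof:* Take $u\in\Pi$ and the site $s=-u/\tau$ with $\tau>0$. By homogeneity, $\langle\sigma,k(u+\tau v)\rangle=0$. The left side is analytic at $\tau=0$, with Taylor coefficients $\Lambda_l(\partial)k(u)$. The even part of $\Lambda_l$ contributes nothing, because $k$ is odd in $z$.

Let $\tilde\sigma$ be $\sigma$ minus its mirror image in $z=0$. Its moment forms are $2\Lambda_l^{\rm o}$. If all vanish, then $\tilde\sigma=0$ by density of polynomials, and so $\sigma=0$. ∎

Let $E$ be the multiple of $r^{2K-3}$ with $\Delta^KE=\delta$. A compactly supported distribution $\sigma$ with moment forms $\Lambda_l$ satisfies

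$$(E*\sigma)(u)=\sum_l(-1)^l\Lambda_l(\partial)E(u)\qquad\text{for large }|u|.\tag{8}$$

Thus $E*\sigma$ has compact support whenever $\rho^K$ divides every $\Lambda_l$.

*Theorem 4.3:* For the designs of Theorem 4.1, every relation is divisible by $\rho^K$, and every invisible distribution annihilates all $K$-harmonic polynomials.

*Proof:* Let $\Lambda$ be a relation, and let $\Phi_j$ be the restriction of $\Lambda(\partial)\partial_zr^{2j-1}$ to $\Pi$. By (7), $\sum_jc_{ij}\partial_{e_i}^{2j}\Phi_j=0$ for each $i$. These derivatives are tangential and commute, so applying the adjugate matrix gives $V(\partial)\Phi_j=0$ for each $j\le n$.

Suppose $\Lambda=\rho^j\Lambda'$ with $j\le n$ and $\rho\nmid\Lambda'$. Put $P=V\Lambda'\xi_3$. The harmonic function $P(\partial)r^{-1}$ vanishes on $\Pi$ and is even in $z$. Its Cauchy data vanish, so it is identically zero. Repeated differentiation shows that, for $d=\deg P$,

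$$P(\partial)r^{-1}=(-1)^d(2d-1)!!\;r^{-2d-1}\,(P+\rho P_1)(v)$$

for some polynomial $P_1$. Hence $\rho\mid P$. But $\rho$ is irreducible and divides none of $V$, $\Lambda'$ and $\xi_3$. This contradiction proves the first claim.

Now let $\sigma$ be invisible. By Lemma 4.2 and (8), $U=E*\tilde\sigma$ vanishes far away. It is analytic outside $\Omega$ and its mirror image, and that region is connected, so $U$ vanishes there. The part $U_+$ supported in $\Omega$ satisfies $\Delta^KU_+=\sigma$. Therefore $\langle\sigma,h\rangle=\langle U_+,\Delta^Kh\rangle=0$ for $K$-harmonic $h$. ∎

### C. Lower Capacity Bound

*Lemma 4.4 (Render [12]):* Let $q\neq0$ be a real polynomial of degree $d$. Every real polynomial can be written as $q^2p+h$, with polynomials $p,h$ and $\Delta^dh=0$.

*Proof:* It suffices to show that $p\mapsto\Delta^d(q^2p)$ is onto. This map does not raise degree, so it suffices to show that it is injective.

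Suppose $p\ne0$ lies in its kernel, and let $p_0,q_0$ be the leading forms of $p,q$. Then $\Delta^d(q_0^2p_0)=0$. In the expansion $q_0^2p_0=\sum_jr^{2j}H_j$ into harmonic forms, only terms with $j<d$ can therefore occur. These $H_j$ have degree greater than $\deg p_0$, so they are orthogonal to $p_0$ on the unit sphere. Thus $q_0^2p_0^2$ has zero integral over the sphere, a contradiction. ∎

The following criterion, proved in Appendix A, passes from a full plane of readings to a single finite array.

*Theorem 4.5:* Fix any design, a smooth $w\ge0$, a space $\mathcal Q$ of real polynomials of dimension $S+1\ge2$, and $\omega\in\{1,z\}$. Suppose that, for every nonzero $q\in\mathcal Q$ and every invisible $\sigma$ with $\langle\sigma,w\rangle\le0$,

- (a) $\langle\sigma,\omega q^2\rangle\le0$, and
- (b) $q^2\sigma=0$ implies $\sigma=0$.

Then the design is $(S,w)$-stable.

*Proof of the lower bounds in Theorem 4.1:* Take $\omega=1$. If $\deg q\le K$, Theorem 4.3 and Lemma 4.4 show that an invisible $\sigma$ with $q^2\sigma=0$ annihilates every polynomial. So (b) holds.

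First let $w=0$, and let $\mathcal Q$ consist of all polynomials of degree at most $n$. Its dimension is $\binom{n+3}3$. Each $q^2$ has degree below $2K$ and is $K$-harmonic, which gives (a).

Next let $w=1+r^{2K}$, and allow degree at most $K$. The dimension is now $\binom{n+4}3$. Expansion into harmonic forms gives $q^2=cw+h$, where $h$ is $K$-harmonic and $c$ is the spherical mean of the degree $2K$ part of $q^2$. That part is a square, so $c\ge0$. Hence $\langle\sigma,q^2\rangle=c\langle\sigma,w\rangle\le0$. ∎

### D. Upper Capacity Bound

The tetrahedral stack

$$T_n=\{(i,j,l)\in\mathbb Z_{\ge0}^3:\ i+j+l\le n\}$$

has $\binom{n+3}3$ points. Appendix B proves the following.

*Theorem 4.6:* Let $n\ge0$, and let $\mu$ consist of a positive mass at each point of $T_n$. There is a smooth, compactly supported $\nu\ge0$, positive on the closed unit ball, such that $\mu-\nu=\Delta^{n+1}W$ for a compactly supported distribution $W$.

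*Proof of the upper bounds in Theorem 4.1:* Choose $v_0$ in the interior of $\Omega$. For small $\epsilon$, the map $v\mapsto v_0+\epsilon v$ carries the supports of $\mu$, $\nu$ and $W$ into $\Omega$. All responses are $K$-harmonic, so the two resulting scenes give equal readings at every site. Hence $S_+<\binom{n+3}3$.

Now fix a smooth $w>0$ and put $w_\epsilon(v)=w(v_0+\epsilon v)$. Apply Theorem 4.6 to $T_{n+1}$, so that $\mu-\nu=\Delta^{K+1}W$. The readings again agree, and

$$\langle\nu-\mu,w_\epsilon\rangle=-\langle W,\Delta^{K+1}w_\epsilon\rangle=O(\epsilon^{2K+2}).$$

If $\Delta^Kw=0$ throughout $\Omega$, the two costs are equal and uniqueness fails.

Otherwise choose $v_0$ with $\Delta^Kw(v_0)\ne0$. Take a smooth $\beta$ supported in the unit ball with $\int\beta=1$. Fix $t$ with the sign of $\Delta^Kw(v_0)$, small enough that $\nu'=\nu-t\Delta^K\beta\ge0$. After rescaling, $\nu'$ has the same readings as $\mu$, while

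$$\langle\nu'-\mu,w_\epsilon\rangle=-t\epsilon^{2K}\bigl(\Delta^Kw(v_0)+o(1)\bigr)<0$$

for small $\epsilon$. Hence $S_{\rm w}<\binom{n+4}3$. ∎

*Remark:* The upper bounds hold for all profiles of degree at most $n$ in $\cos^2\theta$, even with every orientation present at every site.

*Remark:* The ceiling is a cost of convex relaxation. For the designs of Theorem 4.1, a finitely supported invisible measure annihilates the harmonic polynomials $(a\cdot v)^l$, where $a\in\mathbb C^3$ and $\rho(a)=0$. A generic such $a$ separates its points, so the measure is zero. The readings over $\Sigma$ thus distinguish any two finite sets of sources, however large.

## V. Noisy Data and BPDN

*Theorem 5.1:* Suppose an array satisfies (5). Let $\mu$ be $S$-sparse and $\|\mathbf y-\mathbf A\mu\|_2\le\lambda$, with $\lambda>0$. Let $\nu$ solve (2), either over all scenes or over a grid containing the sources. Then $\|\nu-\mu\|_*\le C'\lambda$, where $C'$ does not depend on $\mu$, $\lambda$ or the grid.

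*Proof:* Put $d=\|\mathbf A(\nu-\mu)\|_2$ and $c=\langle\nu-\mu,w\rangle$. Comparing objective values gives $d^2/2\le\lambda(d-c)$. If $c\ge0$, then $c\le d\le2\lambda$. If $c<0$, then (5) gives $|c|\le C\|w\|_{C^{2S}}\,d$, so $d\le2\lambda(1+C\|w\|_{C^{2S}})$. In both cases (5) completes the proof. ∎

An array satisfying (5) with $w=0$ satisfies it with every weight. For the designs of Theorem 4.1, the column normalization of [1] is therefore covered up to $S_+$ sources.

## VI. Other Sensitivities and Apertures

### A. Generic Designs

Inequality (5) survives small $C^{2S}$ perturbations of the responses, since the change can be absorbed into its left side. The lower bounds of Theorem 4.1 thus tolerate sufficiently small, calibrated manufacturing errors. A cubic lower bound also holds far from the even designs.

*Theorem 6.1:* Use one ASP profile with $F=1$ along $K\ge2$ fixed, pairwise nonparallel axes. Then $S_+\ge\lfloor K^3/96\rfloor$ for almost every $(b,\phi)$. With $\phi=0$, the same bound holds for all but countably many $b$.

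*Proof:* Call a parameter *good* if

1. no nonzero relation has degree at most $K+1$, and
2. $p(\partial)\Lambda\ne0$ for every nonzero relation $\Lambda$ and every nonzero complex form $p$ of degree at most $K$.

*Step 1) The parameter $t_0=(2K-2,0)$ is good.* By Theorem 4.3, a nonzero relation is $\rho^aG$ with $a\ge K$ and $\rho\nmid G$. This gives the first condition.

Write $p=\rho^cp'$ with $\rho\nmid p'$ and $\deg p'=d$. The product rule gives

$$p'(\partial)(\rho^aG)\equiv2^da(a-1)\cdots(a-d+1)\,\rho^{a-d}p'G\pmod{\rho^{a-d+1}}.$$

For any form $H$ and $j\ge1$, it also gives

$$\Delta(\rho^jH)=2j(2j+1+2\deg H)\rho^{j-1}H+\rho^j\Delta H.$$

So $p(\partial)$ lowers the multiplicity of $\rho$ by exactly $d+c\le K$, and the result is nonzero.

*Step 2) Almost every parameter is good.* Fix the degrees of $\Lambda$ and $p$. Choose finitely many points of $\Pi$ that suffice, at $t_0$, to test whether a form of that degree is a relation.

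Failure of either condition gives a projective solution of the resulting finite system of equations. This system is homogeneous separately in $\Lambda$ and in $p$, and its coefficients are analytic in $(b,\phi)$. By the main theorem of elimination theory [13], the coefficient vectors for which such a system has a complex projective solution form a Zariski closed set. The vector at $t_0$ lies outside this set.

Failure is therefore confined to the zeros of an analytic function that is nonzero at $t_0$. These zeros form a null set, and they are discrete on the line $\phi=0$. Take the union over the countably many choices of degrees.

*Step 3) Good parameters give the bound.* Apply Theorem 4.5 with $w=0$ and $\omega=z$. Let $\mathcal Q$ consist of the polynomials of degree at most $\lfloor K/2\rfloor$ that are even in $z$. Then

$$\dim\mathcal Q\ge\tfrac12\binom{\lfloor K/2\rfloor+3}{3}>K^3/96.$$

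The polynomial $zq^2$ is odd in $z$ and has degree at most $K+1$. Lemma 4.2 and the first condition give (a).

For (b), suppose $\sigma\ne0$ is invisible and $q^2\sigma=0$. Let $\Lambda=\Lambda_l^{\rm o}$ be the first nonzero odd moment form, so $l>K+1$. Let $p$ be the leading form of $q^2$. For every form $h$ of degree $l-\deg p$ that is odd in $z$, minimality of $l$ gives

$$0=\langle\sigma,q^2h\rangle=\Lambda(\partial)(ph)=h(\partial)\bigl[p(\partial)\Lambda\bigr].$$

Since $p(\partial)\Lambda$ is itself odd in $\xi_3$, it is zero. This contradicts the second condition. ∎

### B. When a Planar Sensor Is Underdetermined

In [1], recovery of a volume from a plane is regarded as inherently underdetermined. In the model (3), this depends on the profile. Call $g$ *holonomic* if $g(\arctan u)$ satisfies a nonzero linear differential equation whose coefficients are polynomials in $u$.

*Theorem 6.2:* A design has a nonzero invisible distribution if and only if all its profiles are holonomic. In that case it has a smooth one. Otherwise the readings over $\Sigma$ determine every scene, and $S_+=\infty$.

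*Proof:* Suppose a nonzero invisible distribution exists. Lemma 4.2 gives a nonzero real relation, of degree $l+1$, say. Fix a type and rotate so that $e=(1,0,0)$. Put $h(u)=(1+u^2)^{-3/2}g(\arctan u)$ and $D=(2x_2)^{-1}\partial_2$.

The function $k/z$ depends only on $x_1$ and $x_2^2+z^2$. Hence, for $z=0$ and $x_2>0$,

$$\partial_z^{2j+1}k=\frac{(2j+1)!}{j!}\,D^j\bigl[x_2^{-3}h(x_1/x_2)\bigr].$$

The relation thus says that an operator

$$L=\sum_{a+2j\le l}c_{aj}\,\partial_1^a\,\partial_2^{\,l-a-2j}D^j,$$

with coefficients not all zero, annihilates $x_2^{-3}h(x_1/x_2)$. By homogeneity this is a linear differential equation for $h$ with polynomial coefficients.

We check that the equation is nontrivial. Otherwise $L$ would annihilate $x_1^\alpha x_2^\gamma$ whenever $\alpha+\gamma=-3$. Different values of $a$ produce different powers of $x_1$. Writing $[t]_j=t(t-1)\cdots(t-j+1)$, we would obtain, for each $a$,

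$$\sum_jc_{aj}\,[\gamma/2]_j\,[\gamma-2j]_{l-a-2j}=0\quad\text{identically in }\gamma.$$

The summands have distinct degrees $l-a-j$, which forces all $c_{aj}=0$. So the equation is nontrivial. The factor $(1+u^2)^{-3/2}$ has rational logarithmic derivative, so $g$ is holonomic.

For the converse we use the counting argument of Lipshitz [14]. If all profiles are holonomic, the kernels and all their derivatives span a finite-dimensional space over $\mathbb R(x_1,x_2,z)$. Fix a basis, and a common denominator $Q$ for the coordinates of the kernels and of the first derivatives of the basis elements.

For $a+|\alpha|\le N$, the coordinates of $Q^{N+1}z^a\partial^\alpha k$ are polynomials of degree $O(N)$. The $\binom{N+4}4$ operators $z^a\partial^\alpha$ therefore send the list of kernels into a real space of dimension $O(N^3)$. For large $N$, some nonzero linear combination $P$ annihilates every kernel. Since $P$ commutes with horizontal translations, its transpose sends test functions supported in $\Omega$ to invisible functions. Some of these are nonzero.

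Finally, if zero is the only invisible distribution, Theorem 4.5 applies with $w=0$ for every $S$. ∎

ASPs with $F=\cos^\gamma\theta$ are holonomic for all $b$, $\phi$ and $\gamma$, so they are underdetermined. ASPs with a Gaussian aperture $F=e^{-\kappa\theta^2}$, $\kappa>0$, are not holonomic. Indeed, continuation around $u=i$ produces the infinitely many linearly independent branches $g(\theta+j\pi)$. With exact readings over $\Sigma$, one such pixel type determines every three-dimensional scene.

## VII. Conclusion

For flat-aperture, zero-phase ASPs of even sensitivity, the worst-case capacity is a tetrahedral number minus one, once enough pixel types are present. The best smooth weighting of the $l_1$ penalty is worth exactly an increase of two in the sensitivity. A lower bound cubic in the number of orientations persists for almost all sensitivities and phases.

Two limitations remain. The pixel counts and the constant in (5) are not estimated, and they may be very large. Our upper bounds also require profiles that are polynomials in $\cos^2\theta$. We do not know the capacity for noninteger sensitivities or quadrature phases, and it may be infinite.

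## Appendix A: Stability of Finite Arrays

*Proof of Theorem 4.5:* We first show that, for $\sigma=\nu-\mu$ with $\nu$ a scene and $\mu$ an $S$-sparse scene,

$$\|\sigma\|_*\le C_1\max_{|\alpha|\le2S}|\langle\sigma,v^\alpha\rangle|,\tag{9}$$

where $C_1$ depends only on $S$ and $\Omega$.

We use Micchelli's formula for Kergin interpolation [15]. For $f\in C^N(\Omega)$ and nodes $u_1,\dots,u_N\in\Omega$, with repetitions allowed,

$$f(v)=\sum_{j=0}^{N-1}\int_{[u_1,\dots,u_{j+1}]}\!D^jf(v-u_1,\dots,v-u_j)+\int_{[u_1,\dots,u_N,v]}\!D^Nf(v-u_1,\dots,v-u_N).$$

Here $D^jf$ is the $j$th derivative, viewed as a multilinear form. Its base point is integrated over convex combinations of the bracketed points, against a positive measure of mass $1/j!$.

Let $v_1,\dots,v_S\in\Omega$ include the support of $\mu$, and take each twice as a node. Put $P(v)=\prod_i|v-v_i|^2$. For $\|f\|_{C^{2S}}\le1$, the formula gives $f=p+R$. The polynomial $p$ has degree below $2S$ and uniformly bounded coefficients, and $|R|\le C_2P$ on $\Omega$. Both $R$ and $P$ vanish on the support of $\mu$, so

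$$|\langle\sigma,R\rangle|\le C_2\int P\,d\nu=C_2\langle\sigma,P\rangle.$$

The coefficients of $P$ are also uniformly bounded, which proves (9).

Now list countably many pixels so that the sites of each type are dense in $\Sigma$. Let $\mathbf A_M$ be the array of the first $M$. If the design is not stable, there are differences $\sigma_M=\nu_M-\mu_M$ as above with

$$\|\sigma_M\|_*=1,\qquad\|\mathbf A_M\sigma_M\|_2\le1/M,\qquad\langle\sigma_M,w\rangle\le1/M.$$

Since $\dim\mathcal Q>S$, some $q_M\in\mathcal Q$ of norm one vanishes on the support of $\mu_M$. The space $C^{2S}(\Omega)$ is separable. Along a subsequence, therefore, $\sigma_M\to\sigma$ in the weak-star topology and $q_M\to q\ne0$.

The limit $\sigma$ is an invisible distribution with $\langle\sigma,w\rangle\le0$. By (9), it has a nonzero moment. For smooth $f\ge0$,

$$\langle\sigma,q^2f\rangle=\lim\langle\sigma_M,q_M^2f\rangle=\lim\int q_M^2f\,d\nu_M\ge0.$$

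Hence $q^2\sigma$ is a nonnegative measure on $\Omega$. Since $\omega>0$ there, (a) forces $q^2\sigma=0$. Then (b) gives $\sigma=0$, a contradiction. ∎

## Appendix B: A Glow That Imitates a Tetrahedron

*Proof of Theorem 4.6:* Put $K=n+1$, and let $E$ be as in (8).

*Step 1) A nonnegative polynomial $P$ of degree at most $2n$ that vanishes on $T_n$ is zero.* (Compare the use of this lattice in [16].) We prove this in every dimension, by induction on the dimension and on $n$. The claim is trivial when either is zero.

By induction on the dimension, $P$ vanishes on the hyperplane where the last coordinate $z$ is zero. Nonnegativity gives $z^2\mid P$. The quotient is nonnegative, has degree at most $2n-2$, and vanishes on a translate of $T_{n-1}$. It is therefore zero.

*Step 2) Match the low moments.* Consider the vectors of moments of degree at most $2n$ of nonnegative test functions. They form a convex cone that spans the whole space, so it has nonempty interior.

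If the vector of $\mu$ were not interior, separation would give a nonzero $P\ge0$ of degree at most $2n$ with $\int P\,d\mu\le0$. This contradicts Step 1. We may therefore subtract a small multiple of the vector of a nonnegative bump and remain in the cone. Choose the bump positive on the closed unit ball. Adding it back gives a nonnegative test function $\nu_0$, positive on that ball, with the same moments as $\mu$ through degree $2n$.

*Step 3) Cut off the potential.* Let $U=E*(\mu-\nu_0)$. Since $E$ is homogeneous of degree $2n-1$, Taylor's theorem and Step 2 give $\partial^\alpha U=O(r^{-2-|\alpha|})$ at infinity.

Take a smooth $\chi$ equal to one for $r\le1$ and zero for $r\ge2$. For large $R$,

$$\Delta^K\bigl(\chi(\cdot/R)\,U\bigr)=\mu-\nu_0+\eta_R,\tag{10}$$

where $\eta_R$ is smooth, is supported in $R\le r\le2R$, and satisfies $|\eta_R|\le C_0R^{-2n-4}$.

*Step 4) Restore positivity.* Choose a radial test function $\psi\ge0$ with $\psi\ge1$ on $1\le r\le2$. Put $\psi_R=C_0R^{-2n-4}\psi(\cdot/R)$. Then $\psi_R\ge|\eta_R|$, and

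$$d_j:=\int r^{2j}\psi_R=O(R^{2j-2n-1})=O(1/R),\qquad0\le j\le n.$$

Fix radial test functions $\beta_0,\dots,\beta_n$ in the unit ball with $\int r^{2i}\beta_j=\delta_{ij}$ for $i,j\le n$. The function $\psi_R'=\psi_R-\sum_jd_j\beta_j$ is radial and orthogonal to $1,r^2,\dots,r^{2n}$. Its nonzero moment forms are therefore multiples of $\rho^j$ with $j\ge K$. By (8), $E*\psi_R'$ has compact support.

Finally, set

$$\nu=\Bigl(\nu_0-\sum_jd_j\beta_j\Bigr)+(\psi_R-\eta_R).$$

For large $R$, both terms are nonnegative and the first is positive on the closed unit ball. By (10), $\mu-\nu=\Delta^KW$, where $W=\chi(\cdot/R)U-E*\psi_R'$ has compact support. ∎

## References

[1] P. R. Gill, A. Wang, and A. Molnar, "The in-crowd algorithm for fast basis pursuit denoising," *IEEE Trans. Signal Process.*, vol. 59, no. 10, 2011.

[2] A. Wang, P. Gill, and A. Molnar, "Light field image sensors based on the Talbot effect," *Appl. Opt.*, vol. 48, no. 31, 2009.

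[3] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, no. 6, 2014.

[4] L. Borcea and I. Kocyigit, "Resolution analysis of imaging with $\ell_1$ optimization," arXiv:1507.00586.

[5] J.-J. Fuchs, "Sparsity and uniqueness for some specific under-determined linear systems," in *Proc. ICASSP*, 2005.

[6] Y. de Castro and F. Gamboa, "Exact reconstruction using Beurling minimal extrapolation," *J. Math. Anal. Appl.*, vol. 395, no. 1, 2012.

[7] G. Schiebinger, E. Robeva, and B. Recht, "Superresolution without separation," *Inf. Inference*, vol. 7, no. 1, 2018.

[8] A. Eftekhari, T. Bendory, and G. Tang, "Stable super-resolution of images: Theoretical study," *Inf. Inference*, vol. 10, no. 1, 2021.

[9] B. Kurmanbek and E. Robeva, "Multivariate super-resolution without separation," arXiv:2210.09979.

[10] O. L. Elvetun and B. F. Nielsen, "Box constraints and weighted sparsity regularization for identifying sources in elliptic PDEs," arXiv:2206.06069.

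[11] O. Kounchev and H. Render, "Polyharmonicity and algebraic support of measures," arXiv:1112.1511.

[12] H. Render, "Real Bargmann spaces, Fischer decompositions, and sets of uniqueness for polyharmonic functions," *Duke Math. J.*, vol. 142, 2008.

[13] I. R. Shafarevich, *Basic Algebraic Geometry 1*. Springer, ch. 1, sec. 5.

[14] L. Lipshitz, "The diagonal of a D-finite power series is D-finite," *J. Algebra*, vol. 113, 1988.

[15] C. A. Micchelli, "A constructive approach to Kergin interpolation in $\mathbb R^k$: Multivariate B-splines and Lagrange interpolation," *Rocky Mountain J. Math.*, vol. 10, 1980.

[16] B. Reznick, "Sums of even powers of real linear forms," *Mem. Amer. Math. Soc.*, vol. 96, no. 463, 1992.
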